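# A Hybrid Algorithm for Nonlinear Systems Whose Jacobian Is Sparse Plus Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a nonsingular $n\times n$ Jacobian is the sum of a matrix with at most $r$ nonzeros per row and a matrix of rank at most $m$. Neither term is known, nor is the sparsity pattern. Determining such a Jacobian takes $n$ Jacobian-vector products. We give a randomized algorithm that finds the Newton step exactly, with probability one, from at most $r+2m+\sqrt{2mr}+2$ products. If $r\ge 2m$ and $n\ge r+2m+\sqrt{2mr}$, no algorithm with this guarantee can improve on its worst-case count by more than three. A version using only function values costs three more evaluations per iteration. It is locally q-quadratically convergent with high probability, provided that at the root the Jacobian is nonsingular, Lipschitz, and of the above form. Arithmetic is exact and is not counted in these results. When the pattern is known, $(m+1)(r+2)$ products and polynomial arithmetic work suffice for the Newton step.

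## 1. Introduction

Let $F$ be a continuously differentiable map from an open subset of $R^n$ into $R^n$. Newton's method for

$$F(x)=0\tag{1.1}$$

moves from $x$ to $x+s$, where

$$As=b,\qquad A=F'(x),\quad b=-F(x).\tag{1.2}$$

Often $A$ can be observed only through products $Av$. A product is obtained exactly by forward differentiation, or approximately from one extra value of $F$. We ask how many products are needed for (1.2) when $A$ is sparse apart from a small part.

Curtis, Powell, and Reid [6] estimated a Jacobian of known pattern by grouping its columns, and Coleman and Moré [5] related the grouping to graph coloring. Newsam and Ramsdell [13] showed that the number of products need not exceed the number of nonzeros in the fullest row. The updates of Broyden [4] and Schubert [15] cost one evaluation per iteration, but they give only q-superlinear convergence.

Dennis and Li [7] observed that a few dense columns can make finite differences expensive for an otherwise sparse problem. Their hybrid algorithm applies finite differences to the good columns and a secant update to the bad ones, and it converges q-superlinearly. However, the bad part must be a known set of columns, and a good initial matrix is required.

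A few dense columns form a matrix of small rank. We retain only this property.

*Definition 1.1.* Let $m,r\ge1$ and $n\ge m+r$. A *pattern* is a list $P=(P_1,\dots,P_n)$ of $r$-element subsets of $\{1,\dots,n\}$. Let $Z_P$ be the space of $n\times n$ matrices whose $i$th row is supported in $P_i$ for every $i$. Put

$$\mathcal A(m,r)=\{S+L:\ S\in Z_P\text{ for some }P,\ \operatorname{rank}L\le m\}.$$

Such decompositions go back to Valiant's work on matrix rigidity [17]. The class contains sparse matrices with $m$ dense columns or rows, and also matrices with no zero entries. For instance, the nonlocal system

$$F_i(x)=a\big(\|x\|^2\big)\,(2x_i-x_{i-1}-x_{i+1})-f_i(x_i)\tag{1.3}$$

has Jacobian in $\mathcal A(1,3)$, although in general all its columns are bad. Since one row of a matrix in $\mathcal A(m,r)$ may be arbitrary, the matrix cannot be determined from fewer than $n$ products.

*Definition 1.2.* Consider randomized algorithms that are given $m,r,b$ and choose their products adaptively by measurable rules. Let $N(m,r,n)$ be the least $N$ for which such an algorithm uses at most $N$ products and returns $A^{-1}b$ with probability one, for every nonsingular $A\in\mathcal A(m,r)$ and every $b$.

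Let $\tau$ be the largest integer with $\tau(\tau+1)/2\le mr$, so that $\sqrt{2mr}-3/2<\tau<\sqrt{2mr}$. Our main result is that, for $r\ge2m$ and $n\ge r+2m+\tau$,

$$r+2m+\tau-1\ \le\ N(m,r,n)\ \le\ r+2m+\tau+2.\tag{1.4}$$

The upper bound holds for all $m,r,n$ in Definition 1.1. For (1.3) it gives nine products, whatever the dimension. With a known pattern and $m$ known dense columns, $r+m$ products suffice by [13]. Thus, in the range of (1.4), passing to an unknown splitting costs $m+\sqrt{2mr}+O(1)$ additional products.

For $r<2m$ we do not determine $N$ to within an additive constant. There we prove $N\ge2r+2m-1$ for the same range of $n$. Apart from additive constants, the two bounds then differ by a factor less than $1.2$.

The closest recent work concerns recovery of the matrix itself. Musco and Ramesh [12] treat sparse matrices of known pattern. Fernandez et al. [10] propose a convex program for diagonal plus low-rank matrices. Both use products with $A^T$. Tanner and Vary [16] recover sparse plus low-rank matrices from general linear measurements under an incoherence condition. Without structure and without $A^T$, Dereziński, Epperly, and Meyer [8] show that solving (1.2) takes $n$ products. We use no transposes, and we assume nothing about incoherence, conditioning, or uniqueness of the splitting. We know of no earlier bound independent of $n$ in this setting.

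The algorithm is again a hybrid of probing and secant steps. The first $r+m$ products leave a family of candidate splittings of dimension at most $mr$. Each further random product either lowers this dimension substantially, or shows that a typical candidate is wrong only by a matrix of small rank. In the second case, secant steps finish the solution. A related elimination of candidates is used for matrix learning by Amsel et al. [1].

Section 2 contains the algorithm, the upper bound, and a variant with polynomial arithmetic work. Section 3 contains the lower bounds. Section 4 proves local q-quadratic convergence from function values alone.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros. The $i$th row of $M$ is $M_i$, and $M_I$ consists of the rows indexed by $I$. A *Gaussian* vector or matrix has independent standard normal entries.

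## 2. The Algorithm and Its Properties

We begin with the secant phase. It is preconditioned GMRES [14], arranged so that the preconditioner $S$ may be singular.

**ALGORITHM 2.1.** Given $S$, $b\ne0$ and $k\ge1$, set $w_1=b/\|b\|$. For $j=1,\dots,k$:

1. Choose a unit vector $u_j$, orthogonal to $u_1,\dots,u_{j-1}$, with $Su_j\in W_j=\operatorname{span}(w_1,\dots,w_j)$.
2. Obtain $z_j=Au_j$.
3. If $z_j\in W_j$, leave the loop. Otherwise write the component of $z_j$ orthogonal to $W_j$ as $\beta_jw_{j+1}$, with $\beta_j>0$ and $\|w_{j+1}\|=1$.

Return $s=\sum\lambda_ju_j$, where $\lambda$ minimizes $\|b-\sum\lambda_jz_j\|$.

Step 1 is possible because the preimage of $W_j$ under $S$ has dimension at least $j$. The following estimate is a form of Moret's bound [11].

**LEMMA 2.1.** *If $A$ is nonsingular, then*

$$\|b-As\|\le\|b\|\,\|A^{-1}\|^k\prod_{i=1}^k\sigma_i(A-S).\tag{2.1}$$

*In particular, $As=b$ if $\operatorname{rank}(A-S)<k$.*

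*Proof.* If the loop is left at step $j$, then $A$ maps $\operatorname{span}(u_1,\dots,u_j)$ onto $W_j$, and the residual is zero.

Otherwise, the matrix with entries $w_{i+1}^T(A-S)u_j$, $1\le i,j\le k$, is upper triangular with diagonal $\beta_1,\dots,\beta_k$. Hence $\prod\beta_j\le\prod_{i\le k}\sigma_i(A-S)$. The volume spanned by $b,z_1,\dots,z_k$ is $\|b\|\prod\beta_j$. It also equals $\|b-As\|$ times the volume spanned by $z_1,\dots,z_k$, and the latter is at least $\|A^{-1}\|^{-k}$. ∎

It remains to find a good $S$. Let $X$ be an $n\times(r+m)$ matrix and let $Y=AX$. Let $\mathcal G$ be the set of orthogonal projectors of rank $m$ in $R^{r+m}$. This is a compact algebraic manifold of dimension $mr$.

We call a pair $c=(P,Q)$, with $P$ a pattern and $Q\in\mathcal G$, a *candidate* if the linear system

$$(Y-SX)(I-Q)=0,\qquad S\in Z_P,\tag{2.2}$$

is solvable. Let $S_c$ be its solution of least Frobenius norm. Let $\Pi_c$ be the orthogonal projector whose kernel is the range of $(Y-S_cX)Q$, and put

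$$E_c=\Pi_c(A-S_c).$$

Then

$$\operatorname{rank}(A-S_c-E_c)\le m.\tag{2.3}$$

There are finitely many patterns. Hence the candidates form a semialgebraic set of dimension at most $mr$, and $S_c,\Pi_c,E_c$ are semialgebraic functions of $c$. One product $Av$ determines $E_cv$ for all $c$ at once.

**ALGORITHM 2.2.** Let $b\neq0$, and put $a_j=\tau+1-j$.

1. Draw a Gaussian $X$, obtain $Y=AX$, and let $\mathcal C_0$ be the set of candidates.
2. For $j=1,\dots,\tau+1$, draw a Gaussian vector $v_j$, obtain $Av_j$, and set $\mathcal C_j=\{c\in\mathcal C_{j-1}:E_cv_j=0\}$. Leave the loop as soon as
$$\dim\mathcal C_j\ge\dim\mathcal C_{j-1}-a_j.\tag{2.4}$$
3. Draw $c\in\mathcal C_j$ from a distribution under which semialgebraic subsets of lower dimension have probability zero.
4. Apply Algorithm 2.1 with $S=S_c$ and $k=m+a_j+1$.

For step 3 one may parametrize a cell of top dimension semialgebraically by a cube and take a uniform point. Step 1 runs through all patterns, so the algorithm economizes on products and not on arithmetic.

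The next lemma supplies one correct candidate. We state it as an inequality for use in Section 4.

**LEMMA 2.2.** *Let $A=S^*+L$, with $S^*\in Z_P$ and $\operatorname{rank}L\le m$. For almost every $X$ there are $Q^*\in\mathcal G$ and $C>0$ such that $LX(I-Q^*)=0$ and*

$$\|\Pi(A-S)\|\le C\big(\|(A-S)X(I-Q^*)\|+\|\Pi(A-S)X\|\big)\tag{2.5}$$

*for all $S\in Z_P$ and all orthogonal projectors $\Pi$.*

*Proof.* Let $\mathcal R$ be an $m$-dimensional space of row vectors containing the rows of $L$. Let $\mathcal R_i$ be the sum of $\mathcal R$ and the space of row vectors supported in $P_i$. Since $\dim\mathcal R_i\le r+m$, for almost every $X$ the map $a\mapsto aX$ is injective on every $\mathcal R_i$. Let $Q^*$ be the orthogonal projector onto $\mathcal RX$.

On $\mathcal R_i$, the kernel of $a\mapsto aX(I-Q^*)$ is exactly $\mathcal R$. The $i$th row of $A-S$ lies in $\mathcal R_i$. Therefore $A-S=M+M'$, where the rows of $M$ lie in $\mathcal R$ and

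$$\|M'\|\le C_1\|(A-S)X(I-Q^*)\|.$$

The rows of $\Pi M$ also lie in $\mathcal R$, so

$$\|\Pi M\|\le C_2\|\Pi MX\|\le C_2\big(\|\Pi(A-S)X\|+\|M'\|\,\|X\|\big).$$

The constants do not depend on $S$ or $\Pi$, and (2.5) follows. ∎

We use the following facts about a semialgebraic map [9, Chapter 4, §1]. The points whose fiber has dimension $d\geq 0$ form a semialgebraic set. If this set is nonempty, its preimage has dimension larger by exactly $d$. A negative bound on a dimension means that the set is empty.

**LEMMA 2.3.** *Let $c\mapsto E_c$ be a semialgebraic map from a set $\mathcal C$ to the $n\times n$ matrices, and let $a\ge0$ be an integer. For almost every $v\in R^n$,*

$$\dim\{c\in\mathcal C:\ \operatorname{rank}E_c>a,\ E_cv=0\}\le\dim\mathcal C-a-1.$$

*Proof.* Let $\mathcal I$ be the set of pairs $(c,v)$ with $\operatorname{rank}E_c>a$ and $E_cv=0$. Its fibers over $c$ have dimension at most $n-a-1$, so $\dim\mathcal I\le\dim\mathcal C+n-a-1$. If its fibers over $v$ have dimension $d\ge0$ on a set of positive measure, then $\dim\mathcal I\ge n+d$. Thus $d\le\dim\mathcal C-a-1$. ∎

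**THEOREM 2.4.** *For every nonsingular $A\in\mathcal A(m,r)$, Algorithm 2.2 returns $A^{-1}b$ with probability one. It uses at most $r+2m+\tau+2$ products.*

*Proof.* With the notation of Lemma 2.2, the pair $c^*=(P,Q^*)$ is a candidate, because $S^*$ solves (2.2). For $S=S_{c^*}$ and $\Pi=\Pi_{c^*}$, both terms on the right of (2.5) vanish. Hence $E_{c^*}=0$, and $c^*$ belongs to every $\mathcal C_j$.

If (2.4) failed for all $j\le\tau+1$, the dimension would fall by at least

$$\sum_{j=1}^{\tau+1}(a_j+1)=\frac{(\tau+1)(\tau+2)}2\ge mr+1.\tag{2.6}$$

This is impossible, so (2.4) holds when the loop ends.

The vector $v_j$ is independent of $\mathcal C_{j-1}$. By Lemma 2.3 and (2.4), the members of $\mathcal C_j$ with $\operatorname{rank}E_c>a_j$ almost surely form a set of lower dimension than $\mathcal C_j$. The candidate drawn in step 3 therefore has $\operatorname{rank}E_c\le a_j$ almost surely. By (2.3), $\operatorname{rank}(A-S_c)\le m+a_j$, and Lemma 2.1 gives $As=b$.

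The number of products is at most $(r+m)+j+(m+a_j+1)=r+2m+\tau+2$. ∎

Consequently, if exact products are available and $F'(x)\in\mathcal A(m,r)$ at all iterates, the algorithm reproduces Newton's method. The Newton–Kantorovich theorem then applies unchanged, and no initial matrix is needed.

When the pattern is known, the search can be replaced by linear algebra, at the price of more products.

**THEOREM 2.5.** *Let $A=S^*+L$ be nonsingular, with $S^*\in Z_P$ and $\operatorname{rank}L\le m$, and let $P$ be known. Then $A^{-1}b$ can be found with probability one from at most $(m+1)(r+2)$ products, with arithmetic work polynomial in $n$.*

*Proof.* Let $\mathcal Z_i$ be the space of row vectors supported in $P_i$. For a set $I$ of rows, put

$$\mathcal V_I=\sum_{l\in I}(\mathcal Z_l+\operatorname{span}A_l).$$

Draw a Gaussian $X$ with $(m+1)(r+1)$ columns and obtain $Y=AX$. Almost surely, $a\mapsto aX$ is injective on every $\mathcal V_I$ with $|I|\le m+1$. For $|I|\le m$, the condition

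$$A_i\in\mathcal Z_i+\mathcal V_I\tag{2.7}$$

is then equivalent to $Y_i\in(\mathcal Z_i+\mathcal V_I)X$, which can be tested from $X$ and $Y$.

Start with $I=\emptyset$. While some row $i$ violates (2.7), add it to $I$. Since $\mathcal V_I$ contains $L_l$ for $l\in I$, each added row of $L$ is independent of those added before. The process therefore stops with $|I|\le m$.

For each $i$, solve $Y_i=B_iX+\sum_{l\in I}c_{il}Y_l$ for scalars $c_{il}$ and a row $B_i$ supported in $P_i\cup\bigcup_{l\in I}P_l$. Injectivity gives $A_i=B_i+\sum_{l\in I}c_{il}A_l$, so $\operatorname{rank}(A-B)\le m$. Algorithm 2.1 with $S=B$ finishes in at most $m+1$ products. ∎

The matrix $B$ departs from the pattern in at most $mr$ columns. In this sense the procedure discovers a set of bad columns of the kind that [7] takes as given.

## 3. Lower Bounds

The first lemma explains the term $\sqrt{2mr}$. An unknown matrix of rank $m$ can conceal about $mr$ additional nonzeros, and these can be arranged in a triangle.

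**LEMMA 3.1.** *Let $J$ be a set of $p\le r$ columns. Let $e_1,\dots,e_n$ be integers with $0\le e_i\le p$ and $\sum e_i\le mp$. Suppose that the part of row $i$ of $T$ outside $J$ is supported in a prescribed set of at most $r-p+e_i$ columns. Let $U,V$ be $n\times m$ matrices, and suppose any $m$ rows of $U$ are independent. Then $T+UV^T\in\mathcal A(m,r)$, with a pattern depending only on $J$, the $e_i$, and the prescribed sets.*

*Proof.* Run cyclically through $J$, assigning the next $e_i$ columns to row $i$. Each row receives distinct columns, and each column is assigned to at most $m$ rows. Hence there is an $m\times n$ matrix $\Theta$, zero outside the columns $J$, with $(U\Theta)_{ij}=T_{ij}$ whenever $j$ is assigned to $i$.

Row $i$ of $T-U\Theta$ has at most $(p-e_i)+(r-p+e_i)=r$ nonzeros. Finally, $T+UV^T=(T-U\Theta)+U(\Theta+V^T)$. ∎

We may assume that an algorithm allowed $N<n$ products asks for exactly $N$, at linearly independent vectors $v_1,\dots,v_N$. We write $y_k=Av_k$.

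As in [2] and [8], we use random matrices and condition on the answers. Suppose independent Gaussian vectors are observed, each through adaptively chosen linear functionals. Given the observations, they remain independent, and each has its Gaussian law conditioned on its own observations. In particular, a functional outside the span of those already applied to one of the vectors has a nondegenerate normal law.

**LEMMA 3.2.** *Fix $T$, $U\ne0$, $b\ne0$, and a deterministic algorithm. Put $A=T+UV^T$. For almost every $V$, if the output $s$ satisfies $As=b$, then $b$ and all columns of $U$ lie in $\operatorname{span}(y_1,\dots,y_N)$.*

*Proof.* Let $V$ be Gaussian, and condition on $V^Tv_1,\dots,V^Tv_{k-1}$. Suppose $v$ is determined by these data and lies outside $\operatorname{span}(v_1,\dots,v_{k-1})$. Then $Av$ has a density on a translate of $\operatorname{range}U$.

Apply this with $k=N+1$ and $v=s$. Almost surely, $As=b$ forces $s\in\operatorname{span}(v_1,\dots,v_N)$, and so $b\in\operatorname{span}(y_1,\dots,y_N)$.

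Put $H_k=\operatorname{span}(b,y_1,\dots,y_{k-1})$. For each $k$, almost surely $y_k\in H_k$ forces $\operatorname{range}U\subset H_k$. Take the first $k$ with $b\in\operatorname{span}(y_1,\dots,y_k)$. Then $y_k\in H_k\subset\operatorname{span}(y_1,\dots,y_k)$, and the assertion follows. ∎

**THEOREM 3.3.** *Let $h$ be the largest integer with $h\le r-1$ and $h(h+1)/2\le m(r-1)$. If $n\ge r+2m+h$, then*

$$N(m,r,n)\ge r+2m+h.$$

*Proof.* Put $t=r+m-1$. Suppose an algorithm meets Definition 1.2 with $N=t+m+h=r+2m+h-1$ products.

*The random matrices.* A *design* $\mathcal D$ consists of a set $J$ of $r-1$ columns, distinct *special* rows $i_1,\dots,i_h$, and sets of columns $J_1,\dots,J_h$ with $|J_l|=l$. The other rows are *ordinary*. An ordinary row $i$ of $T$ is supported in $J\cup\{i\}$. Row $i_l$ is supported in $J\cup\{i_l\}\cup J_l$.

Let $\mu_{\mathcal D}$ be the law of $(T,U,V,b)$ when all permitted entries are independent standard normal variables. The matrix $A=T+UV^T$ is almost surely nonsingular, because its determinant equals one at $T=I$, $U=0$. It almost surely lies in $\mathcal A(m,r)$, by Lemma 3.1 with $p=r-1$, $e_{i_l}=l$, and all other $e_i=0$.

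There are finitely many designs. By Fubini's theorem we can fix the random choices of the algorithm so that it is correct $\mu_{\mathcal D}$-almost surely for every $\mathcal D$. Define

$$M^{(l)}=[\,b,\ U,\ y_1,\dots,y_{t+l}\,],\qquad 0\le l\le h.$$

The matrix $M^{(h)}$ has $N+1$ columns. Lemma 3.2 therefore gives

$$M^{(h)}\text{ has dependent columns, }\mu_{\mathcal D}\text{-almost surely, for every }\mathcal D.\tag{3.1}$$

We contradict (3.1) by choosing the design while the algorithm runs.

*The adversary.* Draw Gaussian $V$ and $b$. Put $\xi_k=(v_k,V^Tv_k)\in R^{n+m}$, and let $g_i$ denote row $i$ of $[T,U]$. Then the $i$th entry of $y_k$ is $g_i\xi_k$.

At first all rows are *open*. An open row answers each query with a new standard normal number. To *close* a row that has answered $k$ queries, we fix its support, including the last $m$ coordinates, so that the restrictions of $\xi_1,\dots,\xi_k$ to the support are independent. We then draw $g_i$ from the Gaussian law on that support, conditioned on the $k$ answers. A closed row answers according to $g_i$.

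*The first $t$ queries.* Keep all rows open during these queries. Put $X=[v_1,\dots,v_t]$, $Y=[y_1,\dots,y_t]$, and $W=V^TX$. So far $X$ is independent of $V$, so $W$ has rank $m$ almost surely. Since $X$ has rank $t$, we can choose $J$ so that

$$B=\begin{bmatrix}X_J\\W\end{bmatrix}$$

is nonsingular. Write $X=GX_J+HW$. Then $t\le r-1+\operatorname{rank}H$, so $H$ has rank $m$. Choose a set $I$ of $m$ rows with $H_I$ nonsingular. Since $H_J=0$, the sets $I$ and $J$ are disjoint.

Choose the special rows outside $I$, and close all ordinary rows. This is permitted because $B$ is nonsingular. For an ordinary row, put $d_i=T_{ii}$ if $i\notin J$, and $d_i=0$ if $i\in J$. Its answers satisfy

$$Y_i=(T_{i,J}+d_iG_i)X_J+(U_i+d_iH_i)W.$$

For $i\notin J$ this equation leaves $d_i$ free and determines the other entries of $g_i$. Hence these $d_i$ are conditionally independent nondegenerate normal variables. Moreover, $U_i=Y_iB'-d_iH_i$, where $B'$ consists of the last $m$ columns of $B^{-1}$. On the ordinary rows, $M^{(0)}$ therefore has the same rank as

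$$[\,b,\ \operatorname{diag}(d_i)H,\ Y\,].\tag{3.2}$$

Since $n-h-m\ge t+1$, there is a set $I'$ of $t+1$ ordinary rows outside $I$. The minor of (3.2) on $I\cup I'$ is a polynomial in the free $d_i$. When $d_i=1$ on $I$ and $d_i=0$ elsewhere, its value is $\pm\det H_I\det[b,Y]_{I'}$. This is nonzero, because all maximal minors of the Gaussian matrix $[b,Y]$ are almost surely nonzero. Thus $M^{(0)}$ almost surely has full column rank on the closed rows.

*The next $h$ queries.* Let $1\le l\le h$ and $k=t+l$. Assume that the open rows are $i_l,\dots,i_h$, and that $M^{(l-1)}$ has full column rank on the closed rows. Let the closed rows answer $v_k$ first.

If $M^{(l)}$ has full column rank on those rows, put $\xi=\xi_k$. Otherwise its kernel on those rows is a line, spanned by a vector with last coordinate one. The corresponding combination of columns has $i$th entry

$$\alpha b_i+g_i\xi,\qquad \xi=(v,w),\quad v\in v_k+\operatorname{span}(v_1,\dots,v_{k-1}),$$

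where $\alpha$ and $\xi$ are determined by what has already been drawn.

In both cases $\xi_1,\dots,\xi_{k-1},\xi$ are independent. Because $B$ is nonsingular, the coordinates in $J$ and the last $m$ coordinates give $t$ independent functionals on their span. Choose $l$ further coordinates $J_l$ that complete these functionals to a basis. Close row $i_l$, which has answered $k-1$ queries, with the resulting support.

Then $g_{i_l}\xi$ has a nondegenerate normal law. In the second case it almost surely differs from $-\alpha b_{i_l}$, which removes the kernel. In either case, $M^{(l)}$ has full column rank on the closed rows. Now let the remaining rows answer $v_k$.

After $h$ such steps all rows are closed. We have obtained a design and a quadruple $(T,U,V,b)$ that reproduces every answer given, and $M^{(h)}$ almost surely has independent columns.

*Comparison of the laws.* Fix a design $\mathcal D$ that the adversary produces with positive probability. A sample from $\mu_{\mathcal D}$ can be generated in the same order as above, by drawing each answer and each row from its conditional law.

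Along histories that produce $\mathcal D$, the two procedures use the same laws for $V$, $b$, and the closing of rows. They differ only in the answers of open rows. The adversary draws these from the standard normal law. Under $\mu_{\mathcal D}$ they have nondegenerate normal laws, by the independence required at closing.

Hence the adversary's law, restricted to the event that it produces $\mathcal D$, has a density with respect to $\mu_{\mathcal D}$. On that event the density is a finite product of ratios of normal densities. It follows that $M^{(h)}$ has independent columns with positive $\mu_{\mathcal D}$-probability, contrary to (3.1). ∎

**COROLLARY 3.4.** *Let $n\ge r+2m+\tau$. If $r\ge2m$, then (1.4) holds. If $r\le2m$, then*

$$2r+2m-1\le N(m,r,n)\le r+2m+\tau+2.$$

*Proof.* The upper bounds are Theorem 2.4. Since $h\le\tau$, Theorem 3.3 applies. If $r\le2m$, then $h=r-1$. If $r\ge2m$, then $m\le\tau\le r$. Hence $\tau(\tau-1)/2\le mr-\tau\le m(r-1)$, and $h\ge\tau-1$. ∎

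The factor $1.2$ stated in Section 1 follows from $\sqrt{2mr}<0.4m+1.4r$.

Theorem 3.3 uses both the unknown pattern and the demand for success with probability one. The next theorem shows that the term $\sqrt{2mr}$ needs neither when $r\ge 2m$.

**THEOREM 3.5.** *Let $n\ge n_0=r+m+\min(\tau,r)$. There are a fixed pattern $P$ and a distribution of pairs $(A,b)$ with the following properties. Almost surely, $A$ is nonsingular and differs from a member of $Z_P$ by a matrix of rank at most $m$. Every algorithm using fewer than $n_0$ products returns $A^{-1}b$ with probability zero.*

*Proof.* By adjoining an identity block we may assume $n=n_0$. Let $b$ be Gaussian. Let $A_{ij}$ be independent standard normal variables for $j\le\max(i,m+r)$, and zero otherwise.

Apply Lemma 3.1 with $U$ the first $m$ columns of $A$, $V$ the first $m$ columns of the identity, $T=A-UV^T$, $J=\{m+1,\dots,m+r\}$, and $e_i=\max(0,i-m-r)$. This gives $P$.

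Consider a deterministic algorithm with $N<n$ products. By subtracting combinations of earlier queries, we may assume that the positions $p_k$ of the first nonzero entries of the $v_k$ are distinct. The restriction of $v_k$ to the coordinates $1,\dots,p_k$ is then outside the span of the earlier restrictions. So entry $p_k$ of $y_k$ is nondegenerate normal, given the past and the other entries of $y_k$.

Fix a row $q$. By induction on $k$, as long as $q\notin\{p_1,\dots,p_k\}$, the minor of $[b,y_1,\dots,y_k]$ on rows $q,p_1,\dots,p_k$ is almost surely nonzero. Indeed, it is affine in entry $p_k$ of $y_k$, and the coefficient is the preceding minor.

Some $q$ is missing from $p_1,\dots,p_N$, so almost surely $b\notin\operatorname{span}(y_1,\dots,y_N)$. A correct output $s$ must therefore lie outside $\operatorname{span}(v_1,\dots,v_N)$. But then the last entry of $As$ is nondegenerate normal given the past, and it almost surely differs from $b_n$. Randomized algorithms are covered by Fubini's theorem. ∎

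## 4. Local Convergence Properties

The tests in Algorithm 2.2 are exact equations, and they do not tolerate the errors of finite differences. We now replace dimension by the size of a finite list. The structure is required only at the root. We assume that, for some $\gamma$ and all $x$ near $x^*$,

$$F(x^*)=0,\qquad A=F'(x^*)\in\mathcal A(m,r)\text{ is nonsingular},\qquad\|F'(x)-A\|\le\gamma\|x-x^*\|.\tag{4.1}$$

**ALGORITHM 4.1.** Draw a Gaussian $n\times(r+m)$ matrix $X$ once. At an iterate $x$, put $\varepsilon=\|F(x)\|$ and stop if $\varepsilon=0$. For $0<\varepsilon<1$, put

$$\omega=\log(1/\varepsilon),\qquad \Delta(v)=\frac{\|v\|}{\varepsilon}\Big(F\big(x+\varepsilon v/\|v\|\big)-F(x)\Big),$$

and proceed as follows.

1. Form $Y$ by applying $\Delta$ to the columns of $X$. Take an $\varepsilon$-net of $\mathcal G$ with $O(\varepsilon^{-mr})$ points. Let $\mathcal C_0$ consist of the pairs $c=(P,Q)$, with $Q$ in the net, for which some $S\in Z_P$ satisfies
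$$\|S\|\le\omega,\qquad\|(Y-SX)(I-Q)\|\le\omega\varepsilon.\tag{4.2}$$
Let $S_c$ be the solution of least Frobenius norm, and define $\Pi_c$ as before.
2. For $j=1,\dots,\tau+1$, draw a new Gaussian vector $v_j$ and set
$$\mathcal C_j=\{c\in\mathcal C_{j-1}:\ \|\Pi_c(\Delta(v_j)-S_cv_j)\|\le\omega^3\varepsilon\}.$$
Leave the loop as soon as
$$|\mathcal C_j|\ge\varepsilon^{a_j+1}|\mathcal C_{j-1}|.\tag{4.3}$$
3. Draw $c$ uniformly from $\mathcal C_j$ and put $S=S_c$. If $\mathcal C_j$ is empty, put $S=0$.
4. Apply Algorithm 2.1 with $b=-F(x)$, $k=m+a_j+3$, and $z_i=\Delta(u_i)$. The next iterate is $\bar x=x+s$.

Including $F(x)$, an iteration uses at most $r+2m+\tau+5$ values of $F$.

**LEMMA 4.1.** *Assume (4.1). For almost every $X$ there is $K>0$ such that, for every $x$ sufficiently close to $x^*$,*

$$\|\bar x-x^*\|\le K\|x-x^*\|^2$$

*with probability at least $1-\|x-x^*\|^{1/3}$.*

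*Proof.* Fix $X,S^*,P,Q^*$ as in Lemma 2.2. The letter $C$ denotes constants independent of $x$, and all estimates are for $x$ close enough to $x^*$. By (4.1), $\varepsilon$ and $\|x-x^*\|$ are within constant factors of each other, and

$$\|\Delta(v)-Av\|\le C\varepsilon\|v\|.\tag{4.4}$$

As before, put $E_c=\Pi_c(A-S_c)$.

*A candidate survives.* Choose $Q$ in the net with $\|Q-Q^*\|\le\varepsilon$. Then $\|(Y-S^*X)(I-Q)\|\le C\varepsilon$, so $c^*=(P,Q)$ lies in $\mathcal C_0$. By (4.2) and (4.4),

$$\|(A-S_{c^*})X(I-Q^*)\|\le C\omega\varepsilon.$$

Since $\Pi_{c^*}(Y-S_{c^*}X)Q=0$, we also have

$$\|\Pi_{c^*}(A-S_{c^*})X\|\le C\omega\varepsilon.$$

Lemma 2.2 now gives $\|E_{c^*}\|\le C\omega\varepsilon$.

Except with probability at most $\varepsilon$, all the $v_j$ have norm at most $\omega$. In that event $c^*$ passes every test, because $C\omega^2\varepsilon\le\omega^3\varepsilon$. Moreover, (4.3) holds for some $j$, since otherwise (2.6) would give

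$$1\le|\mathcal C_{\tau+1}|\le\varepsilon^{mr+1}|\mathcal C_0|\le C\varepsilon.$$

*The chosen candidate is probably good.* Put $\eta=2\omega^3\varepsilon$. Call $c$ *good at stage $j$* if

$$\prod_{i=1}^{a_j+3}\big(\sigma_i(E_c)+\eta\big)\le\varepsilon^{3/2},\tag{4.5}$$

and *bad* otherwise. If $\|v_j\|\le\omega$, then (4.4) shows that every $c\in\mathcal C_j$ satisfies $\|E_cv_j\|\le\eta$.

For a standard normal variable $g$ and $\sigma>0$,

$$\Pr(\sigma|g|\le\eta)\le\min(1,\eta/\sigma)\le\frac{2\eta}{\sigma+\eta},$$

and the final bound also holds for $\sigma=0$. Expand $v_j$ in the right singular vectors of $E_c$. For a bad $c\in\mathcal C_{j-1}$ we obtain, conditionally on the earlier draws,

$$\Pr(\|E_cv_j\|\le\eta)\le(2\eta)^{a_j+3}\varepsilon^{-3/2}=(4\omega^3)^{a_j+3}\varepsilon^{a_j+3/2}.$$

Sum this over the bad members of $\mathcal C_{j-1}$, and divide by the lower bound (4.3) for $|\mathcal C_j|$. The probability that $\|v_j\|\le\omega$, the loop ends at $j$ through (4.3), and a bad candidate is drawn is thus at most $(4\omega^3)^{a_j+3}\varepsilon^{1/2}$. Therefore a good candidate is drawn, except with probability at most

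$$\varepsilon+(\tau+1)(4\omega^3)^{\tau+3}\varepsilon^{1/2}\le\|x-x^*\|^{1/3}.$$

*The step is accurate.* Let the chosen $c$ be good. As in Brown [3], we regard the differences in step 4 as exact products with a nearby matrix. Since the $u_i$ are orthonormal, the matrix

$$\tilde A=A+\sum_i(\Delta(u_i)-Au_i)u_i^T$$

satisfies $\tilde Au_i=\Delta(u_i)$ and $\|\tilde A-A\|\le C\varepsilon\le\eta$. In particular, $\|\tilde A^{-1}\|\le C$. By (4.2), (2.3), and Weyl's inequalities,

$$\sigma_1(\tilde A-S_c)\le C\omega,\qquad\sigma_{m+i}(\tilde A-S_c)\le\sigma_i(E_c)+\eta.$$

Lemma 2.1, applied to $\tilde A$, and (4.5) give

$$\|F(x)+\tilde As\|\le C\omega^m\varepsilon^{5/2}\le\varepsilon^2.$$

Hence $\|s\|\le C\varepsilon$. Finally,

$$A(\bar x-x^*)=\big(A(x-x^*)-F(x)\big)+\big(F(x)+\tilde As\big)+(A-\tilde A)s,$$

and each term on the right has norm at most $C\varepsilon^2$. ∎

**THEOREM 4.2.** *Assume (4.1). For almost every $X$ there are $\delta,K>0$, depending on $F$ and $X$, with the following property. If $\|x^0-x^*\|\le\delta$, then with probability at least $1-2\|x^0-x^*\|^{1/3}$ the iterates of Algorithm 4.1 are well defined, converge to $x^*$, and satisfy*

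$$\|x^{k+1}-x^*\|\le K\|x^k-x^*\|^2$$

*at every iteration. Each iteration uses at most $r+2m+\tau+5$ function values.*

*Proof.* Choose $\delta$ so that Lemma 4.1 applies within distance $\delta$ of $x^*$, the root is unique there, and $K\delta\le1/8$. If the first $k$ iterations satisfy the quadratic estimate, then $\|x^k-x^*\|\le8^{-k}\|x^0-x^*\|$. The conditional probability that the next iteration violates the estimate is at most $2^{-k}\|x^0-x^*\|^{1/3}$. Summing over $k\ge0$ proves the theorem. ∎

The number of evaluations in Theorem 4.2 is independent of $n$, but $\delta$ and $K$ need not be.

The bounds of Section 3 concern exact Newton steps. We do not claim them for inexact steps, or for methods that carry information between iterations. For a single inexact step a weaker bound is available. Every matrix of order $m+r$, bordered by an identity block, lies in $\mathcal A(m,r)$. By [8, Theorem 1.2], once $m+r$ exceeds an absolute constant, $m+r$ products are needed to reach relative residual $0.2/\sqrt{m+r}$ with probability $2/3$ on all such nonsingular matrices. The count in Theorem 4.2 is at most $2.4(m+r)+5$.

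## References

1. N. AMSEL, P. AVI, T. CHEN, F. D. KELES, C. HEGDE, C. MUSCO, C. MUSCO & D. PERSSON, "Query efficient structured matrix learning," arXiv:2507.19290, 2025.
2. M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ & B. WOODWORTH, "The gradient complexity of linear regression," arXiv:1911.02212, 2019.
3. P. N. BROWN, "A local convergence theory for combined inexact-Newton/finite-difference projection methods," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 407–434.
4. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.
5. T. F. COLEMAN & J. J. MORÉ, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numer. Anal.*, v. 20, 1983, pp. 187–209.
6. A. R. CURTIS, M. J. D. POWELL & J. K. REID, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, v. 13, 1974, pp. 117–119.
7. J. E. DENNIS, JR. & G. LI, "A hybrid algorithm for solving sparse nonlinear systems of equations," *Math. Comp.*, v. 50, 1988, pp. 155–166.
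8. M. DEREZIŃSKI, E. N. EPPERLY & R. A. MEYER, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.
9. L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, Cambridge, 1998.
10. A. FERNANDEZ, F. DANGEL, P. HENNIG & F. SCHNEIDER, "Sketching low-rank plus diagonal matrices," arXiv:2509.23587, 2025.
11. I. MORET, "A note on the superlinear convergence of GMRES," *SIAM J. Numer. Anal.*, v. 34, 1997, pp. 513–516.
12. C. MUSCO & I. RAMESH, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.
13. G. N. NEWSAM & J. D. RAMSDELL, "Estimation of sparse Jacobian matrices," *SIAM J. Algebraic Discrete Methods*, v. 4, 1983, pp. 404–418.
14. Y. SAAD & M. H. SCHULTZ, "GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems," *SIAM J. Sci. Statist. Comput.*, v. 7, 1986, pp. 856–869.
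15. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
16. J. TANNER & S. VARY, "Compressed sensing of low-rank plus sparse matrices," arXiv:2007.09457, 2020.
17. L. G. VALIANT, "Graph-theoretic arguments in low-level complexity," in *Mathematical Foundations of Computer Science*, Lecture Notes in Comput. Sci., v. 53, Springer, Berlin, 1977, pp. 162–176.
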